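\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}

\title{A Short Proof of Generic Identifiability for Equivalence Set
Restricted Latent Class Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

Equivalence Set Restricted Latent Class Models (ESRLCMs) are mixtures for
categorical data in which chosen classes share their response probabilities on
chosen items. Bowers and Culpepper derived conditions for their generic
identifiability from Kruskal's theorem on three-way arrays. We prove the same
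result from first principles in about a page. The proof reads one linear
identity on three margins of the data and then counts nonzero entries. It needs
no tensor uniqueness theorem, no eigenvectors, and no rescaling of factors.

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A latent class model (LCM) explains the dependence among $J$ categorical items
by a hidden label with $C$ values. Write $\Z_k:=\{1,\dots,k\}$, and let item $j$
take values in $\Z_{m_j}$ with $m_j\ge 2$. A response pattern $x$ has
probability
\begin{equation}\label{eq:lcm}
P(x)=\sum_{c\in\Z_C}\pi_c\prod_{j\in\Z_J}\theta_{cj}(x_j),
\end{equation}
where $\pi$ is the vector of class probabilities and $\theta_{cj}$ is the
distribution of item $j$ within class $c$. The classes can be interpreted only
if $P$ determines these parameters up to relabeling.

\citet{BC24} introduced ESRLCMs, which force some of the $\theta_{cj}$ to
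coincide. Such parameters form a null set among all LCMs, so generic results for
unrestricted models do not cover them. Theorem~2 of their paper fills this gap.
Its proof follows the strategy of \citet{AMR09}: group the items into three
sets, bound three ranks at a generic point, and apply the theorem of
\citet{Kruskal77}. The whole comparison between two parameter values takes place
inside that cited theorem.

We make the comparison directly. The note contributes three things.
\begin{enumerate}
\item We prove the theorem of Bowers and Culpepper in full. Beyond elementary
facts on matrix rank, we use only that the zeros of a nonzero polynomial form a
null set.
\item We remove steps that remain even if Kruskal's theorem is replaced by a
short proof of the relevant special case. One identity supplies the rank of the
competing model, the matching of its classes, and their normalization.
\item We show that the same proof lets the second and third sets of items
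overlap. It then covers models for which Kruskal's inequality fails under every
grouping of the items.
\end{enumerate}

Section~\ref{sec:earlier} reviews earlier uniqueness arguments and identifies
what we borrow from them. Section~\ref{sec:restrictions} defines the model, and
Section~\ref{sec:ident} states the results. The complete proofs are in
Appendix~\ref{app:proof}.

\section{Three-Way Uniqueness Theorems}\label{sec:earlier}

This section describes the existing routes to uniqueness. None of the results
mentioned here is assumed in our proof.

The Kruskal rank of a family of vectors is the largest $k$ such that any $k$ of
them are linearly independent. Kruskal's theorem says that a sum of $C$ rank-one
three-way arrays determines its terms if the Kruskal ranks of its three factors
total at least $2C+2$. Later proofs include those of \citet{Rhodes10},
\citet{LP23}, and \citet{BL26}. ESRLCMs need only the case with two linearly
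independent factors, often called Jennrich's theorem \citep{Harshman72,LRA93}.
We know two types of short proof for that case.

The first type is spectral. One divides slices of the array by a full-rank
combination of slices and identifies the factors as eigenvectors
\citep[Lemma~1 and Corollary~2]{Rhodes10}. For LCMs this method, including the
comparison of a two-way table with and without an extra item, goes back at least
to \citet{Anderson54}.

The second type expands one decomposition in terms of the other and asks which
linear combinations of the terms have rank one. It appears in \citet{EB94}, and
\citet[Lemma~A and Theorem~A]{Kirkpatrick01} gives a very short version. Those
two results impose their hypotheses on both decompositions, whereas
identifiability must also exclude degenerate competitors. \citet{KO25} include a
direct proof without that restriction. \citet{KHY26} use a related rank-one
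principle for affine combinations of product distributions.

Our argument is closest to the second type, and the idea of comparing
coefficients belongs to that literature. We shorten it in two ways. First, we
expand the \emph{true} classes in terms of the \emph{competing} ones, which can
be done before anything is known about the competitor. Second, we use the fact
that the same coefficients serve for every margin.
Table~\ref{table:compare} shows the resulting savings. The genericity step is not
new: it combines the polynomial argument of \citet{AMR09} with the deterministic
responses used by \citet{BC24}.

\begin{table}[htbp]
\caption{Steps in three proofs of uniqueness.}\label{table:compare}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{2.8cm}p{3.9cm}p{3.7cm}p{3.9cm}}
Task & \citet{Rhodes10} & \citet{Kirkpatrick01} & This note\\\hline
Control the competitor
 & Choose a combination of slices; derive two ranks and two equal spans
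 & Assume the hypotheses for it; derive equal spans
 & Read one rank from \eqref{eq:key}\\
Match the classes
 & Simultaneous eigenspaces, on both sides
 & Lemma on factorable sums
 & Subtract two cases of \eqref{eq:key}; count\\
Fix the scales
 & Left to the application
 & Left to the application
 & Read row sums from \eqref{eq:key}\\\hline
\end{tabular}
\end{table}

\section{Equivalence Set Restrictions}\label{sec:restrictions}

The first two definitions are those of \citet{BC24}.

\begin{definition}[ESRLCM]
A \emph{base class matrix} is a $C\times J$ matrix $B$ whose $j$th column uses
the labels $1,\dots,\mathcal{B}_j$. The ESRLCM with matrix $B$ is the model
\eqref{eq:lcm} subject to $\theta_{cj}=\theta_{c'j}$ whenever $B_{cj}=B_{c'j}$.
\end{definition}

\begin{definition}[Merging]
A base class matrix $\tilde B$, with $\tilde{\mathcal{B}}_j$ labels in column
$j$, is a \emph{merged base class matrix} of $B$ if
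$\tilde B_{cj}=\tilde B_{c'j}$ whenever $B_{cj}=B_{c'j}$.
\end{definition}

The parameter space of an ESRLCM is a product of simplices, one for $\pi$ and
one for each base class of each item. Dropping the last entry of each
probability vector gives free coordinates. Null sets refer to Lebesgue measure
in these coordinates.

\section{Identifiability}\label{sec:ident}

This section states the theorem and one extension, after fixing the meaning of
identifiability.

\begin{definition}\label{def:ident}
A parameter $(\pi,\theta)$ is \emph{identifiable} if every $C$-class LCM
$(\bar\pi,\bar\theta)$ with the same distribution \eqref{eq:lcm} equals
$(\pi,\theta)$ after a permutation of its classes. An ESRLCM is
\emph{generically identifiable} if all of its parameters outside a null set are
identifiable.
\end{definition}

The competitor $(\bar\pi,\bar\theta)$ is arbitrary. It may have empty or
repeated classes, and it need not obey the restrictions $B$.

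\begin{restatable}[Bowers and Culpepper]{theorem}{thmMain}\label{thm:main}
Fix a base class matrix $B$. Suppose there are a merged base class matrix
$\tilde B$ and a partition of the items into sets $\J_1,\J_2,\J_3$ such that the
rows of $B$ restricted to $\J_3$ are distinct and, for $k=1,2$:
\begin{enumerate}
\item $\tilde{\mathcal{B}}_j\le m_j$ for every $j\in\J_k$;
\item the rows of $\tilde B$ restricted to $\J_k$ are distinct;
\item $\prod_{j\in\J_k}m_j\ge C$.
\end{enumerate}
Then the ESRLCM with matrix $B$ is generically identifiable.
\end{restatable}

The proof, given in Appendix~\ref{app:proof}, uses $\J_1$ to write each true
class as a signed mixture of competing classes. Conditional independence forces
every class in that mixture to agree with the true class on $\J_3$. The $C$
mixtures therefore use disjoint sets of the $C$ competing classes, which leaves
one class for each.

\begin{remark}
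Condition~3 follows from conditions 1 and 2, and the proof does not use it.
\end{remark}

The proof treats the items of $\J_3$ one at a time, so the second set may change
from item to item. Call a set of items \emph{admissible} if it satisfies
conditions 1 and 2 for some merged base class matrix of $B$.

\begin{restatable}{corollary}{corOverlap}\label{cor:overlap}
Let $\J_1$ be admissible, and let $\J_3$ be a nonempty set of other items on
which the rows of $B$ are distinct. Suppose that for each $j\in\J_3$ there is an
admissible set $\J_2(j)$ disjoint from $\J_1\cup\{j\}$. Then the ESRLCM with
matrix $B$ is generically identifiable.
\end{restatable}

This can also be deduced from the matroid-based generalization of Kruskal's
theorem by \citet[Theorem~11 of the arXiv version]{LP23}. Here it needs no
further idea.

\begin{example}
Let $K\ge2$, index $C=2^K$ classes by $\alpha\in\{0,1\}^K$, and take $2K+1$
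binary items whose base classes are given by the bits
\[
\underbrace{\alpha_1,\dots,\alpha_K}_{\J_1},\qquad
\underbrace{\alpha_1,\dots,\alpha_K,\ (\alpha_1+\dots+\alpha_K)\bmod 2}_{\J_3}.
\]
Any $K$ of the last $K+1$ bits determine $\alpha$, so
Corollary~\ref{cor:overlap} applies with $\J_2(j)=\J_3\setminus\{j\}$. However,
every tripartition has a part with fewer than $K$ items. Two classes have the
same distribution on that part, so its Kruskal rank is $1$. The three Kruskal
ranks total at most $2C+1$, and Kruskal's theorem does not apply.
\end{example}

\section{Concluding Remarks}

We have shown that generic identifiability of ESRLCMs follows from one linear
identity between the true and competing classes. The restrictions enter only in
checking that two matrices generically have full rank and that the classes
differ on $\J_3$. The rest of the proof applies to any LCM that has these
properties and positive class probabilities.

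\begin{thebibliography}{99}

\bibitem[Allman et~al.(2009)]{AMR09}
E.~S. Allman, C.~Matias, and J.~A. Rhodes.
Identifiability of parameters in latent structure models with many observed
variables. \emph{Annals of Statistics}, 37:3099--3132, 2009.

\bibitem[Anderson(1954)]{Anderson54}
T.~W. Anderson.
On estimation of parameters in latent structure analysis.
\emph{Psychometrika}, 19:1--10, 1954.

\bibitem[Blomenhofer and Lovitz(2026)]{BL26}
A.~Taveira Blomenhofer and B.~Lovitz.
Border rank${}={}$rank for Kruskal tensors and a Kruskal's theorem for skew
decompositions. arXiv:2608.21562, 2026.

\bibitem[Bowers and Culpepper(2024)]{BC24}
J.~Bowers and S.~Culpepper.
Equivalence set restricted latent class models (ESRLCM).
arXiv:2406.03653, 2024.

\bibitem[Elby and Bub(1994)]{EB94}
A.~Elby and J.~Bub.
Triorthogonal uniqueness theorem and its relevance to the interpretation of
quantum mechanics. \emph{Physical Review A}, 49:4213--4216, 1994.

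\bibitem[Harshman(1972)]{Harshman72}
R.~A. Harshman.
Determination and proof of minimum uniqueness conditions for PARAFAC1.
\emph{UCLA Working Papers in Phonetics}, 22:111--117, 1972.

\bibitem[Kanamori et~al.(2026)]{KHY26}
T.~Kanamori, Y.~Hirose, and S.~Yamamoto.
Identifiability and estimation for unlabeled finite mixtures under marginal
independence. arXiv:2606.07914, 2026.

\bibitem[Kirkpatrick(2001)]{Kirkpatrick01}
K.~A. Kirkpatrick.
Uniqueness of a convex sum of products of projectors.
arXiv:quant-ph/0104093, 2001.

\bibitem[Koiran and Oliveira(2025)]{KO25}
P.~Koiran and R.~Oliveira.
Tensor decomposition beyond uniqueness, with an application to the minrank
problem. arXiv:2510.26587, 2025.

\bibitem[Kruskal(1977)]{Kruskal77}
J.~B. Kruskal.
Three-way arrays: rank and uniqueness of trilinear decompositions, with
application to arithmetic complexity and statistics.
\emph{Linear Algebra and its Applications}, 18:95--138, 1977.

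\bibitem[Leurgans et~al.(1993)]{LRA93}
S.~E. Leurgans, R.~T. Ross, and R.~B. Abel.
A decomposition for three-way arrays.
\emph{SIAM Journal on Matrix Analysis and Applications}, 14:1064--1083, 1993.

\bibitem[Lovitz and Petrov(2023)]{LP23}
B.~Lovitz and F.~Petrov.
A generalization of Kruskal's theorem on tensor decomposition.
\emph{Forum of Mathematics, Sigma}, 11:e27, 2023. arXiv:2103.15633.

\bibitem[Rhodes(2010)]{Rhodes10}
J.~A. Rhodes.
A concise proof of Kruskal's theorem on tensor decomposition.
\emph{Linear Algebra and its Applications}, 432:1818--1824, 2010.
arXiv:0901.1796.

\end{thebibliography}

\newpage
\appendix

\section{Identifiability - Proofs}\label{app:proof}

This appendix proves Theorem~\ref{thm:main} and Corollary~\ref{cor:overlap}. We
use the standard fact that a nonzero real polynomial vanishes only on a Lebesgue
null set, and one piece of notation.

\begin{definition}
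For a set of items $S$, the \emph{pattern probability matrix} $T_S$ has a row
for each class $c$, a column for each response pattern $x$ on $S$, and entries
$\prod_{j\in S}\theta_{cj}(x_j)$. Its rows sum to one, and $T_\emptyset$ is a
column of ones. We write $T_k:=T_{\J_k}$ and $\Pi:=\operatorname{diag}(\pi)$.
\end{definition}

\thmMain*

\begin{proof}
\emph{Step 1: the null set.}
Let $k\in\{1,2\}$. By conditions 1 and 2, the rows of $\tilde B$ restricted to
$\J_k$ are $C$ distinct response patterns. They select a $C\times C$ submatrix
of $T_k$. This submatrix is the identity when every class $c$ answers every
$j\in\J_k$ with $\tilde B_{cj}$ with probability one, a choice that obeys $B$
because $\tilde B$ is merged from $B$. Its determinant is therefore a nonzero
polynomial in the free coordinates. So is each $\pi_c$, and so is
$\theta_{cj}(1)-\theta_{c'j}(1)$ whenever $B_{cj}\ne B_{c'j}$. Hence, outside a
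null set,
\begin{enumerate}
\item[(a)] $\Pi$, $T_1$ and $T_2$ have rank $C$;
\item[(b)] the $C$ lists $(\theta_{cj})_{j\in\J_3}$ are distinct.
\end{enumerate}

\emph{Step 2: one identity on three margins.}
Assume (a) and (b), and let bars denote any $C$-class LCM with the same
distribution. For every set of items $S$ disjoint from $\J_1$, the two models
give the same joint table of the responses on $\J_1$ and on $S$:
\begin{equation}\label{eq:table}
T_1^\top\Pi\,T_S=\bar T_1^\top\bar\Pi\,\bar T_S .
\end{equation}
By (a), $T_1^\top\Pi$ has a left inverse $L$. The $C\times C$ matrix
$W:=L\bar T_1^\top\bar\Pi$ does not depend on $S$, and
\begin{equation}\label{eq:key}
T_S=W\,\bar T_S .
\end{equation}
Write $t_c$ and $\bar t_e$ for the rows of $T_2$ and $\bar T_2$, and read
\eqref{eq:key} in three cases.
\begin{itemize}
\item $S=\emptyset$. Every row of $W$ sums to one.
\item $S=\J_2$. We get $t_c=\sum_e W_{ce}\bar t_e$. The $C$ vectors $t_c$ are
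linearly independent, so the $C$ vectors $\bar t_e$ are too.
\item $S=\J_2\cup\{j\}$ with $j\in\J_3$. The columns with response $r$ on item
$j$ give $\theta_{cj}(r)\,t_c=\sum_e W_{ce}\,\bar\theta_{ej}(r)\,\bar t_e$.
Subtracting $\theta_{cj}(r)$ times the previous equation leaves
\[
0=\sum_e W_{ce}\bigl(\bar\theta_{ej}(r)-\theta_{cj}(r)\bigr)\bar t_e .
\]
By linear independence, $W_{ce}\ne0$ implies $\bar\theta_{ej}=\theta_{cj}$.
\end{itemize}

\emph{Step 3: counting.}
The last implication holds for every $j\in\J_3$, so by (b) each column of $W$
has at most one nonzero entry. Each row sums to one, so it has at least one.
Since $W$ is square, it is a permutation matrix. Relabel the competing classes
so that $W=I$.

Now \eqref{eq:key} gives $\bar T_2=T_2$, and with $S=\{j\}$ it gives
$\bar\theta_{cj}=\theta_{cj}$ for all $j\notin\J_1$. Take $S=\J_2$ in
\eqref{eq:table} and cancel $T_2$, whose rows are independent, to get
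$\bar T_1^\top\bar\Pi=T_1^\top\Pi$. Summing each column gives $\bar\pi=\pi$.
Thus $\bar T_1=T_1$, and taking margins gives $\bar\theta_{cj}=\theta_{cj}$ for
$j\in\J_1$ as well.
\end{proof}

\corOverlap*

\begin{proof}
Step~1 applies to each of the finitely many admissible sets. So outside a null
set, (b) holds and $\Pi$, $T_1$ and every $T_{\J_2(j)}$ have rank $C$. The matrix
$W$ is defined from $\J_1$ alone. In Step~2, use $\J_2(j)$ in place of $\J_2$
when treating item $j$. In Step~3, use any one of these sets in place of $\J_2$.
\end{proof}

\end{document}
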